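\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Optimal Design via Unregularized Frank--Wolfe:\\ The Sharp Rate of Wynn's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the vertex-direction algorithms of Wynn and Fedorov, which construct an experimental design one point at a time by Frank--Wolfe steps.
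Their complexity is understood for D-optimality.
For A-, c- and V-optimality, the available rates assume bounded curvature or bounded leverage along the iterates, and an unconditional rate has been posed as an open problem.
We settle this problem.
For every Kiefer criterion $\phi_p$ with $-\infty<p\le1$, every parameter subsystem and every compact set of regression vectors spanning $\mathbb{R}^d$, the first $n$ points of Wynn's sequence, started by pivoted Gram--Schmidt, have efficiency at least $1-d(1+\kappa\log n)/n$, where $\kappa=\max\{2,1-p\}$.
The optimal design may be singular, and no condition number enters.
The order is sharp: in every dimension $d\ge2$ we give one fixed instance on which the algorithm loses $\Omega(d\log(n/d))$ observations.
For V-optimality with exact line search we prove a bound of $O((d/\varepsilon)\log(d/\varepsilon))$ iterations.
The analysis parallels an idea of Liu, Qin and You, that greedy steps in a homogeneous zero-sum game repair rank deficiency by themselves.
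We measure the repair by the log determinant, which yields a Lyapunov function for the discrete iterates.
The same method proves convergence for all vanishing, nonsummable step lengths, and excludes the divergent alternative in the dichotomy theorem of Wu and Wynn.
\end{abstract}

\section{Introduction}

An experimenter with a limited budget must decide where to take observations.
The aim may be to estimate all parameters of a regression model (A- and D-optimality), some of them in the presence of nuisance parameters (c- and D$_s$-optimality), or the response at given test points (V-optimality, also called L-optimality).
Each aim leads to a problem of the form
\begin{equation}\label{eq:design}
\phi^*\triangleq\max_{M\in\M}\phi(M),\qquad \M\triangleq\operatorname{conv}\A .
\end{equation}
Here $\A$ is the set of information matrices of single observations, and the criterion $\phi$ is concave and homogeneous of degree one \citep{kiefer1974,pukelsheim2006}.
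The ratio $\phi(M)/\phi^*$ is the \emph{efficiency} of $M$.
An $n$-point design with efficiency $1-L/n$ is as informative as $n-L$ optimally placed observations, so we say that it \emph{loses} $L$ observations.

The classical method for \eqref{eq:design} is the vertex-direction, or Frank--Wolfe, iteration
\begin{equation}\label{eq:FW}
A_n\in\argmax_{A\in\A}\ \ip{\nabla\phi(M_n)}{A},\qquad M_{n+1}=(1-\alpha_n)M_n+\alpha_nA_n .
\end{equation}
\citet{wynn1970} takes $\alpha_n=1/(n+1)$.
Each iteration then adds one observation, so the designs are nested and need no rounding.
\citet{fedorov1972} chooses $\alpha_n$ by exact line search.

How many observations does Wynn's algorithm lose?
The general Frank--Wolfe theory gives no answer, because it needs a finite curvature constant \citep{jaggi2013}, and the curvature of a design criterion blows up near singular matrices.
For D-optimality this obstacle was overcome through special properties of the log determinant \citep{khachiyan1996,zhao2023}.
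For c- and A-optimality, the rates of \citet{richtarik2009} and \citet{ahipasaoglu2015} are conditional on a boundedness hypothesis about the iterates themselves.
For V-optimality, \citet{lu2024} obtain a rate under a curvature assumption.
In their Appendix~B they pose the problem of proving an assumption-free rate like the one for D-optimality.
One cannot solve it by showing that the iterates stay away from singular matrices, since the optimum itself may be singular.

Our game viewpoint follows the work of \citet{liu2025} on best-arm identification.
They view allocation as a game between an experimenter and a skeptic, with a homogeneous payoff that is nonsmooth on the boundary.
They argue that the plain Frank--Wolfe step needs no protection from this boundary.
Along their continuous-time dynamics, a gap function decays exponentially wherever the payoff is smooth.
Where a direction is missing, the greedy step enlarges the span of the sampled arms, which can happen at most $d$ times.

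We prove a similar, quantitative alternative for the log determinant of the accumulated information.
It holds at every discrete step:
\begin{center}
\emph{Whatever a step fails to add to the criterion, it adds, up to a constant, to the log determinant.}
\end{center}
The log determinant grows by only about $d\log n$ in $n$ steps, and this bounds the total loss.

\subsection{Contributions}

\paragraph{An unconditional rate.}
Theorem~\ref{thm:main} bounds the loss of Wynn's algorithm by $O(\kappa d\log n)$ for all Kiefer criteria with finite $p$ and all parameter subsystems.
It allows infinite design spaces and multiresponse observations.
For V-optimality with any positive semidefinite weight matrix $Q$, rank-one observations and the start in Remark~\ref{rm:start}, it reads
\[
\Bigl(1-\frac{d(1+2\log n)}{n}\Bigr)\tr(QM_n^{-1})\le\inf_{M\in\M,\,M\succ0}\tr(QM^{-1}).
\]
This answers the question of \citet{lu2024}.
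A mixed strategy of the skeptic certifies the bound, so the duality gap vanishes at the same rate.

\paragraph{A matching lower bound.}
Theorem~\ref{thm:lower} shows that both the dimension factor and the logarithm are necessary.
The instance does not depend on the horizon, and the bound holds under every tie-breaking rule.

\paragraph{Exact line search.}
Theorem~\ref{thm:line} gives an unconditional complexity bound for Fedorov's algorithm under V-optimality, which includes A- and c-optimality.

\paragraph{Arbitrary step lengths.}
Theorem~\ref{thm:steps} proves convergence for all vanishing, nonsummable steps and a larger class of criteria, singular optima included.
Theorem~\ref{thm:dichotomy} excludes the divergent alternative of \citet{wu1978}.
Example~\ref{ex:fail} shows that smoothness on the positive definite cone is not sufficient by itself.

\subsection{Related Work}

Convergence without a rate is classical in several singular cases.
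For D$_s$-optimality, see \citet{wynn1972}, \citet{atwood1973} and \citet{pazman1974}.
\citet{tsay1977} treats L-optimality with line search, and \citet{atwood1980} constructs monotonically convergent sequences for general smooth criteria.
\citet{wu1978} study prescribed steps for criteria that are infinite at singular matrices.
They show that the values either converge to the optimum or are unbounded, and they exclude the second case for most trace and determinant criteria.

Among quantitative results, \citet[Assumption~1 and Lemma~7]{ahipasaoglu2015} has a rate whose constant is proportional to an assumed bound on all leverages along the run.
\citet{madan2019} analyze exchange and greedy algorithms for D-optimality and modified versions for A-optimality.
\citet{mussmann2026} studies the exact one-step greedy rule in Bayesian regression.
He too works with the reciprocal risk and with leverage, and he obtains a tight approximation ratio that is linear in the largest initial leverage.
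For a budget fixed in advance, one can solve the A-optimal problem first and round it with a loss of $O(d)$ observations \citep{nikolov2019}.
Our lower bound concerns Wynn's algorithm and does not apply to such methods.

In terms of technique, the game viewpoint comes from \citet{liu2025}, whose results are asymptotic and concern finitely many arms.
\citet{abernethy2017} give a general reading of Frank--Wolfe as a game.
Telescoping a log determinant to control leverages is standard \citep{lai1982,abbasi2011}.
Its qualitative forerunner in design is the theorem of \citet{pazman1974} that the variance of the fitted response at the $n$th point tends to zero, which he applies to D$_s$-optimality.

\paragraph{Notation.}
For symmetric matrices, $\ip{A}{B}=\tr(AB)$ and $\preceq$ is the Loewner order.
The standard unit vectors are $\bm e_i$.
For $M\succ0$ and $A\succeq0$, the \emph{leverage} $\ell(M,A)$ is the least $\ell\ge0$ with $A\preceq\ell M$.
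It is the largest eigenvalue of $M^{-1}A$, so
\begin{equation}\label{eq:det}
\det(M+\beta A)\ge\bigl(1+\beta\,\ell(M,A)\bigr)\det M\qquad\text{for }\beta\ge0 .
\end{equation}

\paragraph{Organization.}
Section~\ref{sec:case} illustrates the difficulties on small examples.
Sections~\ref{sec:formulation} and~\ref{sec:algorithm} describe the criteria and the dynamics.
Section~\ref{sec:analysis} contains the main theorem and the lower bound, and Section~\ref{sec:other} treats other step lengths.
The longer proofs are in Section~\ref{sec:proofs}.

\section{A Case Study on Singular Designs}\label{sec:case}

Suppose that only the first of $d$ regression coefficients is of interest.
Write a regression vector as $a=(y,x)\in\mathbb{R}\times\mathbb{R}^{d-1}$, with information matrix $aa^\top$.
The precision for the first coefficient is
\begin{equation}\label{eq:c}
\phi(S)=\min_{b\in\mathbb{R}^{d-1}}u_b^\top Su_b,\qquad u_b\triangleq(1,-b).
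\end{equation}
For $S=\sum_ja_ja_j^\top$, this is the residual sum of squares from regressing $y_j$ on $x_j$.
If $S\succ0$, then $\phi(S)=1/(S^{-1})_{11}$ and $\nabla\phi(S)=u_bu_b^\top$ at the least-squares coefficient $b$.
Thus \eqref{eq:FW} selects a point with the largest squared residual $(y-b^\top x)^2$.

\begin{example}[Exact greedy selection fails]\label{ex:trap}
This is a learning trap of \citet[Example~2]{liang2018}.
Take the vectors $(1,0)$, $(3,1)$, $(0,1)$ and $(0,1/3)$.
Equal weights on the second and third give $\phi=9/4$, and the choice $b=3/2$ shows that this is optimal.
Start with the first and fourth vectors.
At $S=\diag(k,1/9)$, adding the first vector raises $\phi$ by $1$, adding the second raises it by $9/10$, and the others add nothing.
The rule that maximizes the actual gain therefore repeats the first vector forever, and its efficiency tends to $4/9$.
Wynn's rule sees the squared residuals $1,9,0,0$ and takes the second vector.
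It gains less at this step, but it multiplies the determinant by more than ten.
\end{example}

\begin{example}[Discontinuity at the optimum]\label{ex:disc}
Take the vectors $(1,x)$ with $x\in[0,1]$.
The point mass at $0$ is optimal, with value $1$.
The uniform design on $\{t,2t\}$ converges to it as $t\downarrow0$, but has value $1/10$ for every $t>0$.
Its coefficient is $b=3/(5t)$, so the gradient is unbounded as well.
Discontinuities of this kind are well known \citep{pazman2006}.
They prevent us from arguing that the iterates are close to a continuous trajectory and hence have nearly the same value.
\end{example}

\begin{example}[Smoothness is not enough]\label{ex:fail}
Let $d=4$, $E_i=\bm e_i\bm e_i^\top$ and $\A=\{E_1/2,E_1,E_2,E_3,E_4\}$.
With $m_i=M_{ii}$, replace \eqref{eq:c} by
\[
\phi(M)=m_1+m_2+\tfrac32m_3+\tfrac12m_4-\sqrt{(m_1-m_2)^2+m_4^2/4}.
\]
This function is nonnegative, concave, homogeneous and continuous, and it is analytic on the positive definite cone.
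Start Wynn's algorithm from $E_1/2,E_2,E_3,E_4$.
Whenever the accumulated matrix has $m_1-m_2=\pm1/2$ and $m_4=1$, the largest partial derivative is $1+1/\sqrt2>3/2$, and it belongs to the smaller of $m_1,m_2$.
So the algorithm alternates between $E_1$ and $E_2$ forever, and $\phi(M_n)\to1<3/2=\phi(E_3)$.
\end{example}

\section{Problem Formulation}\label{sec:formulation}

The following assumptions are in force throughout.

\begin{assumption}\label{as:A}
The set $\A$ is a compact set of positive semidefinite $d\times d$ matrices, and $\M=\operatorname{conv}\A$ contains a positive definite matrix.
\end{assumption}

\begin{assumption}\label{as:phi}
The criterion $\phi$ is an information function: on the positive semidefinite cone it is nonnegative, concave, positively homogeneous of degree one, upper semicontinuous and not identically zero.
It is differentiable on the positive definite cone, with gradient $G(M)\triangleq\nabla\phi(M)$.
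\end{assumption}

Such a function is superadditive, hence nondecreasing in the Loewner order and positive at positive definite matrices.
For $M\succ0$ we have $G(M)\succeq0$ and $G(tM)=G(M)$ for $t>0$.
Euler's identity and concavity give
\begin{equation}\label{eq:euler}
\ip{G(M)}{M}=\phi(M),\qquad \ip{G(M)}{N}\ge\phi(N)\quad\text{for all }N\succeq0 .
\end{equation}
Thus \eqref{eq:design} is a game with payoff $\ip GM$, in which a skeptic picks $G$ from the convex set
\[
\mathcal G\triangleq\{G\succeq0:\ \ip GN\ge\phi(N)\text{ for all }N\succeq0\}.
\]
The gradient $G(M)$ is a best response to $M$.
The experimenter's best response to any $G\in\mathcal G$ has value
\begin{equation}\label{eq:h}
h(G)\triangleq\max_{A\in\A}\ip GA=\max_{M\in\M}\ip GM\ \ge\ \phi^* ,
\end{equation}
and $h(G)-\phi(M)$ is the duality gap.

Let $K$ be a $d\times s$ matrix of rank $s$, which specifies the parameter subsystem of interest.
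For $M\succ0$ put $\Sigma(M)=K^\top M^{-1}K$.
If $\psi$ is an information function on $s\times s$ matrices, then so is $\phi(M)=\psi(\Sigma(M)^{-1})$ on $d\times d$ matrices, once it is extended to singular $M$ as $\lim_{t\downarrow0}\phi(M+tI)$.
The main examples are the \emph{Kiefer criteria}
\[
\phi_{p,K}(M)=\Bigl(\frac1s\tr\Sigma(M)^{-p}\Bigr)^{1/p}\quad(-\infty<p\le1,\ p\ne0),\qquad
\phi_{0,K}(M)=\bigl(\det\Sigma(M)\bigr)^{-1/s};
\]
see \citet[Chapters~3, 5 and~6]{pukelsheim2006}.
The case $p=0$ is D$_s$-optimality, and $s=1$ is c-optimality for every $p$.
The case $p=-1$ is V-optimality, since $\phi_{-1,K}(M)=s/\tr(QM^{-1})$ with $Q=KK^\top$.
Running Frank--Wolfe on $\tr(QM^{-1})$ gives the same iterates as \eqref{eq:FW}.

The next property separates these criteria from Example~\ref{ex:fail}.
It says that an observation can lose its marginal value only by increasing the determinant.

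\begin{definition}[Stability]\label{def:stable}
Let $\kappa>0$.
The criterion $\phi$ is $\kappa$-stable if, for all $M\succ0$ and $B\succeq0$,
\[
\ip{G(M+B)}{B}\ \ge\ \Bigl(\frac{\det M}{\det(M+B)}\Bigr)^{\kappa}\ip{G(M)}{B}.
\]
\end{definition}

\begin{proposition}\label{prop:kiefer}
For every $K$ and every $p\in(-\infty,1]$, the criterion $\phi_{p,K}$ is $\kappa$-stable with $\kappa=\max\{2,1-p\}$.
\end{proposition}

\begin{remark}[Compound criteria]
Let $\phi$ be a power mean, with weights $\pi_j$ and exponent $r\le1$, of finitely many $\kappa$-stable criteria $\phi_j$.
Its gradient is $\sum_j\pi_j(\phi/\phi_j)^{1-r}\nabla\phi_j$.
With $\rho=\det(M+B)/\det M$, inequality \eqref{eq:det} gives $M+B\preceq\rho M$.
So each ratio $\phi/\phi_j$ falls by at most a factor $\rho$ between $M$ and $M+B$, and $\phi$ is $(\kappa+1-r)$-stable.
\end{remark}

\section{The Vertex-Direction Method in Discrete and Continuous Time}\label{sec:algorithm}

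We run \eqref{eq:FW} for $n\ge n_0$, from a positive definite $M_{n_0}\in\M$, with arbitrary tie-breaking.
The iterates stay positive definite as long as $\alpha_n<1$.
Write
\[
G_n=G(M_n),\qquad h_n=h(G_n)=\ip{G_n}{A_n},\qquad e_n=1-\phi(M_n)/\phi^* .
\]
It is convenient to undo the averaging.
Choose $W_{n_0}>0$ and set $\beta_n=\alpha_n/(1-\alpha_n)$, $w_n=\beta_nW_n$ and $W_{n+1}=W_n+w_n$.
The accumulated information $S_n=W_nM_n$ then satisfies
\[
S_{n+1}=S_n+w_nA_n,\qquad G(S_n)=G_n .
\]
For Wynn's algorithm we take $W_{n_0}=n_0\ge1$, so that $W_n=n$ and $w_n=1$.

The starting design enters our bounds through $D\triangleq\log\bigl(\max_{M\in\M}\det M/\det M_{n_0}\bigr)$.
Since $M_n\in\M$,
\begin{equation}\label{eq:Gamma}
\Gamma_n\triangleq\log\frac{\det S_n}{\det S_{n_0}}\le D+d\log\frac{W_n}{W_{n_0}} .
\end{equation}

\begin{remark}[A universal start]\label{rm:start}
Suppose that $\A$ consists of matrices $aa^\top$.
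As in \citet{galil1980} and \citet{kumar2005}, choose $a_1,\dots,a_d$ so that each $a_i$ maximizes the distance $r_i$ to the span of its predecessors.
In the resulting Gram--Schmidt basis, the $i$th coordinate of every regression vector is at most $r_i$ in absolute value.
Hadamard's inequality gives $\det M\le\prod_ir_i^2=\det\sum_ia_ia_i^\top$ for all $M\in\M$.
The uniform design on these $n_0=d$ points therefore has $D\le d\log d$.
\end{remark}

\begin{remark}[Why does the greedy step suffice?]
In continuous time the recursion becomes $dS/dW=A$, where $A$ is a best response to $G(S)$.
Along any solution, \eqref{eq:h} gives $d\phi(S)/dW=h(G(S))\ge\phi^*$.
So the loss $W-\phi(S)/\phi^*$ never increases, and the efficiency deficit is at most a constant times $e^{-t}$ in the time $t=\log W$.
This is the counterpart of the exponential decay in \citet{liu2025}.
A discrete step can gain less than $\phi^*$, because the skeptic revises its response.
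In Example~\ref{ex:trap} the linearization promises $9$ and the step delivers $9/10$.
Stability lets us charge such a shortfall to $\Gamma_n$.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

Our main result bounds the number of observations that Wynn's algorithm loses.

\begin{theorem}\label{thm:main}
Let $\phi$ be $\kappa$-stable, let $\alpha_n=1/(n+1)$ for $n\ge n_0\ge1$, and put
\[
\Lambda_n\triangleq n_0+\kappa D+\kappa d\log(n/n_0).
\]
Then $ne_n\le\Lambda_n$ for all $n\ge n_0$.
Moreover, for $n>n_0$ an explicit convex combination $\bar G_n\in\mathcal G$ of $G_{n_0},\dots,G_{n-1}$ satisfies
\[
\phi(M_n)\ge(1-\Lambda_n/n)\,h(\bar G_n).
\]
In particular, for $\phi=\phi_{p,K}$ and the start in Remark~\ref{rm:start},
\[
\frac{\phi(M_n)}{\phi^*}\ge1-\frac{d\,(1+\max\{2,1-p\}\log n)}{n}\qquad\text{for all }n\ge d .
\]
\end{theorem}

We first find a Lyapunov function for the iterates and deduce the theorem (Section~\ref{sec:lyap}).
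We then show that the order of the bound cannot be improved (Section~\ref{sec:lower}).

\subsection{A Lyapunov Function for the Discrete-Time Algorithm}\label{sec:lyap}

\begin{lemma}\label{lem:lyap}
In the setting of Theorem~\ref{thm:main}, let $\theta_n=(\det S_n/\det S_{n+1})^\kappa$.
Then
\[
\phi(S_{n+1})-\phi(S_n)\ge\theta_nh_n\qquad\text{and}\qquad\theta_n\ge1-\kappa(\Gamma_{n+1}-\Gamma_n).
\]
Consequently, $V_n\triangleq ne_n-\kappa\Gamma_n$ is nonincreasing.
\end{lemma}

\begin{proof}
Concavity and stability give
\[
\phi(S_{n+1})-\phi(S_n)\ge\ip{G(S_n+A_n)}{A_n}\ge\theta_n\ip{G_n}{A_n}=\theta_nh_n .
\]
The second inequality of the lemma is $e^{-x}\ge1-x$.
Finally, $ne_n=n-\phi(S_n)/\phi^*$ and $h_n\ge\phi^*$, so $ne_n$ increases by at most $1-\theta_n\le\kappa(\Gamma_{n+1}-\Gamma_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:lyap} and \eqref{eq:Gamma} give $ne_n\le n_0+\kappa\Gamma_n\le\Lambda_n$.
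For the certificate, let the skeptic play the mixture
\[
\bar G_n=\frac1{\Theta_n}\sum_{k=n_0}^{n-1}\theta_kG_k,\qquad
\Theta_n=\sum_{k=n_0}^{n-1}\theta_k\ \ge\ n-n_0-\kappa\Gamma_n\ \ge\ n-\Lambda_n .
\]
Since $h$ is convex and positive on $\mathcal G$,
\[
n\phi(M_n)=\phi(S_n)\ge\sum_{k=n_0}^{n-1}\theta_kh_k\ge\Theta_nh(\bar G_n)\ge(n-\Lambda_n)h(\bar G_n).
\]
The last assertion follows from Proposition~\ref{prop:kiefer}, with $n_0=d$ and $D\le d\log d$.
\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

Let $d\ge2$ and $m=d-1$.
Consider the criterion \eqref{eq:c} on the regression vectors
\begin{equation}\label{eq:instance}
a(x,i)=\bigl(1-x^4/4,\ x\bm e_i\bigr)\in\mathbb{R}\times\mathbb{R}^m,\qquad x\in[-1,1],\quad i=1,\dots,m .
\end{equation}
Start from the $n_0=3m$ points with $x\in\{-1,1/4,1\}$.

\begin{theorem}[Sharpness]\label{thm:lower}
This instance has $D\le d$, and every run of Wynn's algorithm on it satisfies
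\[
ne_n\ge\frac{d-1}{52}\log\frac n{n_0}\qquad\text{for all }n\ge n_0 .
\]
\end{theorem}

The criterion \eqref{eq:c} equals $\phi_{p,\bm e_1}$ for every $p$.
Fix $p$, and consider all subsystems, design spaces and starts with $n_0=3(d-1)$ and $D\le d$.
Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst-case loss is
\[
\Theta\bigl(d\log(n/d)\bigr),\qquad\text{uniformly in }d\ge2\text{ and }n\ge2n_0 .
\]
In the instance \eqref{eq:instance}, the optimal design is the singular point mass at $x=0$.
The algorithm overshoots this point at every step, at a cost of order $d/n$ observations.

\section{Other Step-Length Rules}\label{sec:other}

In this section we index from $n_0=0$ and take $W_0=1$.

\subsection{Exact Line Search}

\begin{theorem}[Fedorov's algorithm]\label{thm:line}
Let $\A$ consist of matrices $aa^\top$, and let $\phi=\phi_{-1,K}$.
Let $\alpha_n$ maximize $\phi((1-\alpha)M_n+\alpha A_n)$ over $\alpha\in[0,1]$, and stop if an optimal design is reached.
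Then every nonoptimal iterate is positive definite and satisfies
\[
ne_n\le2D+4d\log(2/e_n).
\]
Hence, for $\varepsilon\in(0,1)$, efficiency $1-\varepsilon$ is reached within $1+\bigl(2D+4d\log(2/\varepsilon)\bigr)/\varepsilon$ iterations.
\end{theorem}

With the starting design of Remark~\ref{rm:start}, this is $O((d/\varepsilon)\log(d/\varepsilon))$ iterations for $d\ge2$.

\subsection{Arbitrary Prescribed Steps}

Following \citet{wu1978}, we now assume only that
\begin{equation}\label{eq:steps}
\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\textstyle\sum_n\alpha_n=\infty .
\end{equation}
For convergence, a qualitative form of stability suffices.

\begin{definition}[Local stability]\label{def:local}
The criterion $\phi$ is locally stable if for each $\eta\in(0,1)$ there is $\delta\in(0,1]$ such that
\[
\ip{G(M+B)}{B}\ge(1-\eta)\ip{G(M)}{B}
\]
whenever $M\succ0$, $\phi(M)\ge\eta\tr M$ and $0\preceq B\preceq\delta M$.
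\end{definition}

Every $\kappa$-stable criterion is locally stable, because $\det(M+B)\le(1+\delta)^d\det M$.
Many other criteria are locally stable as well.

\begin{proposition}\label{prop:local}
Let $\psi$ be an information function on $s\times s$ matrices.
Suppose that $\psi$ vanishes at singular matrices and is differentiable, with $\nabla\psi\succ0$, at positive definite ones.
Then $\phi(M)=\psi(\Sigma(M)^{-1})$ is locally stable for every $K$.
\end{proposition}

\begin{theorem}[Convergence for all step lengths]\label{thm:steps}
If $\phi$ is locally stable and \eqref{eq:steps} holds, then $\phi(M_n)\to\phi^*$.
\end{theorem}

For criteria that blow up at singular matrices, neither stability nor homogeneity is needed.

\begin{theorem}[No divergent alternative]\label{thm:dichotomy}
Let $\Psi$ be concave and differentiable on the positive definite cone.
Suppose that $\{M\in\M:M\succ0,\ \Psi(M)\ge v\}$ is compact for every $v\in\mathbb{R}$.
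Run \eqref{eq:FW} with $\Psi$ in place of $\phi$ and with steps satisfying \eqref{eq:steps}.
Then $\Psi(M_n)$ converges to $\Psi^*\triangleq\max\{\Psi(M):M\in\M,\ M\succ0\}$.
\end{theorem}

Both theorems start from the following fact.

\begin{lemma}[Recurrence]\label{lem:recur}
Under \eqref{eq:steps}, and for any choice of the matrices $A_n\in\A$, we have $A_n\preceq2dM_n$ for infinitely many $n$.
\end{lemma}

\begin{proof}
Otherwise $\ell(M_n,A_n)>2d$ for all large $n$.
Since $M_{n+1}=(M_n+\beta_nA_n)/(1+\beta_n)$ and $\beta_n\to0$, inequality \eqref{eq:det} gives
\[
\log\det M_{n+1}-\log\det M_n\ge\log(1+2d\beta_n)-d\beta_n\ge d\beta_n/2
\]
for all large $n$.
Then $\det M_n\to\infty$, which contradicts the compactness of $\M$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:kiefer}]
For $t\in[0,1]$ put $N=M+tB$, $\Sigma=K^\top N^{-1}K$ and $r=-p-1$.
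Primes denote derivatives in $t$.
Define
\[
\lambda=\tr(N^{-1}B)=(\log\det N)',\qquad E=-\Sigma'=K^\top N^{-1}BN^{-1}K,\qquad u=\tr(\Sigma^rE)\ge0 .
\]
For every $p\le1$, including $p=0$, differentiation gives
\begin{equation}\label{eq:slope}
\ip{G(N)}{B}=s^{-1}\phi(N)^{1-p}\,u .
\end{equation}
From $B\preceq\lambda N$ we get $BN^{-1}B\preceq\lambda B$ and $E\preceq\lambda\Sigma$.
Therefore
\begin{equation}\label{eq:E}
-E'=2K^\top N^{-1}BN^{-1}BN^{-1}K\preceq2\lambda E,\qquad E\Sigma^{-1}E\preceq\lambda E .
\end{equation}

Fix $t$ and use an orthonormal basis in which $\Sigma=\diag(\sigma_1,\dots,\sigma_s)$.
The Daleckii--Krein formula for the derivative of a matrix function gives
\[
u'=\tr(\Sigma^rE')-J,\qquad J=\sum_{i,j}\frac{\sigma_i^r-\sigma_j^r}{\sigma_i-\sigma_j}E_{ij}^2 ,
\]
where the quotient means $r\sigma_i^{r-1}$ if $\sigma_i=\sigma_j$.
By \eqref{eq:E}, $\tr(\Sigma^rE')\ge-2\lambda u$.
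If $r\le0$, then $J\le0$.
If $r>0$, we use the scalar inequality
\[
\frac{a^r-b^r}{a-b}\le\frac r2\Bigl(\frac{a^r}b+\frac{b^r}a\Bigr)\qquad(a,b>0).
\]
By homogeneity and symmetry it suffices to check it for $a=e^y$ and $b=e^{-y}$ with $y>0$.
It then reads $\sinh(ry)/\sinh y\le r\cosh((r+1)y)$, which follows from $\sinh(ry)\le ry\cosh(ry)$ and $\sinh y\ge y$.
Hence, by \eqref{eq:E},
\[
J\le r\sum_{i,j}\sigma_i^r\sigma_j^{-1}E_{ij}^2=r\tr(\Sigma^rE\Sigma^{-1}E)\le r\lambda u .
\]

In both cases $u'\ge-\kappa\lambda u$, with $\kappa=2+\max\{r,0\}=\max\{2,1-p\}$.
So $(\det N)^\kappa u$ is nonnegative and nondecreasing in $t$.
The same is true of $\phi(N)^{1-p}$.
By \eqref{eq:slope}, $(\det N)^\kappa\ip{G(N)}{B}$ is nondecreasing, and we compare $t=0$ with $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $y(x)=1-x^4/4$.
Taking $b=0$ in \eqref{eq:c} shows that $\phi^*\le1$, and the point $x=0$ attains this value.
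The regression in \eqref{eq:c} separates over the $m$ axes.
On axis $i$, with sums over the points observed there so far, put
\[
v_i=\sum x^2,\qquad b_i=\frac1{v_i}\sum x\,y(x),\qquad z_i=-b_i^{1/3},\qquad\tau_i=z_i^2v_i ,
\]
where we take the real cube root.
We show by induction that, at all times and on all axes,
\begin{equation}\label{eq:invariant}
v_i\ge2\qquad\text{and}\qquad\tfrac13\le\tau_i\le\tfrac23 .
\end{equation}
Initially $v_i=33/16$ and $\tau_i^3=b_i^2v_i^3=(1023/4096)^2\cdot33/16\in[1/27,8/27]$.

Suppose that \eqref{eq:invariant} holds.
Then $z_i^2\le1/3$, so $|b_i|<3/4$.
The residual $y(x)-b_ix$ is therefore positive on $[-1,1]$.
It has its unique maximum at $x=z_i$, with value $1+3z_i^4/4$.
Thus the algorithm chooses an axis with the largest $|z_i|$ and observes $x=z_i$ on it.
The other axes are unchanged.
Dropping the index, the new values on the chosen axis are
\[
v_+=v+z^2,\qquad
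b_+=b+\frac{z(1+3z^4/4)}{v_+}=\frac{z\,(1-\tau-z^4/4)}{v_+},
\]
where we used $b=-z^3$ and $z^2v_+=\tau+z^4$.
Consequently
\[
\tau_+^3=b_+^2v_+^3=(\tau+z^4)(1-\tau-z^4/4)^2 .
\]
We have $z^4\le1/9$ and $z^4/4\le(1-\tau)/12$.
Both $\tau(1-\tau)^2$ and $(\tau+1/9)(1-\tau)^2$ decrease on $[1/3,2/3]$.
Hence
\[
\frac1{27}<\Bigl(\frac{11}{12}\Bigr)^2\frac2{27}\le\tau_+^3\le\frac{16}{81}<\frac8{27},
\]
which completes the induction.

Next, $v_+^2=v^2+2\tau+z^4\le v^2+13/9$, and initially $v_i^2\le3\cdot13/9$.
So $v_i^2\le13n_i/9$, where $n_i$ is the number of observations on axis $i$.
When there are $k$ observations in all, some axis has $n_i\le k/m$, and on that axis
\[
z_i^4=\tau_i^2/v_i^2\ge m/(13k).
\]
The next point $x$ maximizes $|z_i|$ over the axes, so $1-y(x)^2\ge x^4/4\ge m/(52k)$.
Taking $b=0$ in \eqref{eq:c} once more,
\[
ne_n=n-\phi(S_n)\ge\sum_{\text{observed }x}\bigl(1-y(x)^2\bigr)\ge\sum_{k=n_0}^{n-1}\frac m{52k}\ge\frac m{52}\log\frac n{n_0}.
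\]

It remains to bound $D$.
For $M\in\M$, the first diagonal entry is at most $1$ and the others sum to at most $1$.
So $\det M\le m^{-m}$ by Hadamard's inequality.
The points $x=\pm1$ contribute at least $9/8$ to the residual sum of squares on each axis, so $\phi(M_{n_0})\ge3/8$.
By the Schur complement formula,
\[
\det M_{n_0}=\phi(M_{n_0})\Bigl(\frac{33/16}{3m}\Bigr)^m\ge\frac38\Bigl(\frac{11}{16m}\Bigr)^m .
\]
Thus $M_{n_0}\succ0$ and $D\le\log(8/3)+m\log(16/11)\le d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Rescale $K$ so that $\phi^*=1$.
Consider a step $k$ with $M_k\succ0$ and $f_k\triangleq\phi(M_k)<1$.
Write $A_k=aa^\top$, $\ell=a^\top M_k^{-1}a$ and $\tilde\ell=\ell-h_k/f_k$.
Since $A_k\preceq\ell M_k$, identity \eqref{eq:euler} gives $h_k\le\ell f_k$, so $0\le\tilde\ell\le\ell$.
We also have $h_k/f_k=\|K^\top M_k^{-1}a\|^2/\tr\Sigma(M_k)$.
The Sherman--Morrison formula therefore yields
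\[
g(\beta)\triangleq\phi(M_k+\beta A_k)=f_k\,\frac{1+\beta\ell}{1+\beta\tilde\ell}=f_k+\frac{\beta h_k}{1+\beta\tilde\ell}.
\]
In the variable $\beta=\alpha/(1-\alpha)$, the line search maximizes $q(\beta)=g(\beta)/(1+\beta)\le1$, and
\begin{equation}\label{eq:q}
(1+\beta)\,q'(\beta)=\frac{h_k}{(1+\beta\tilde\ell)^2}-q(\beta).
\end{equation}
As $q'(0)=h_k-f_k>0$, we have $\beta_k\in(0,\infty]$.

\emph{The total weight stays small.}
The objective is concave in $\alpha$, so $q'(\beta)\ge0$ for every finite $\beta\le\beta_k$.
For such $\beta$, with $q=q(\beta)$, equation \eqref{eq:q} and $h_k\ge1$ give $h_k/(1+\beta\tilde\ell)\ge\sqrt q$.
Thus $(1+\beta)q\ge f_k+\beta\sqrt q$, and
\[
\beta\sqrt q\,(1-\sqrt q)\le q-f_k\le2\sqrt q\,\bigl(\sqrt q-\sqrt{f_k}\bigr).
\]
Rearranging,
\begin{equation}\label{eq:contract}
1-\sqrt{f_k}\ \ge\ (1+\beta/2)\bigl(1-\sqrt{q(\beta)}\bigr)\ \ge\ \sqrt{1+\beta}\,\bigl(1-\sqrt{q(\beta)}\bigr).
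\end{equation}
If $\alpha_k=1$, letting $\beta\to\infty$ shows that $\sup q=1$, so $M_{k+1}$ is optimal.
Hence $e_n>0$ implies that $\alpha_k<1$ for all $k<n$, and that $M_n\succ0$.
In that case we multiply the inequalities \eqref{eq:contract} at $\beta=\beta_k$ for $k<n$.
Since $W_n=\prod_{k<n}(1+\beta_k)$, this gives $\sqrt{W_n}\,(1-\sqrt{f_n})\le1$.
As $1-\sqrt{f_n}\ge e_n/2$, we obtain $W_n\le4/e_n^2$.

\emph{Each step increases the determinant.}
For $k<n$ the maximizer is interior, so $q'(\beta_k)=0$.
The values $f_k$ are nondecreasing, and \eqref{eq:q} gives
\[
(1+\beta_k\ell)^2\ge(1+\beta_k\tilde\ell)^2=\frac{h_k}{f_{k+1}}\ge\frac1{1-e_n}\ge\exp(e_n).
\]
By \eqref{eq:det}, $\Gamma_{k+1}-\Gamma_k\ge e_n/2$.
Summing and using \eqref{eq:Gamma}, we get $ne_n/2\le D+d\log W_n\le D+2d\log(2/e_n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
By scaling we may assume $\tr M=1$, so that $M\preceq I$.
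Put $C=\Sigma(M)^{-1}$, $L=CK^\top M^{-1}$ and $P=\nabla\psi(C)$.
Define $C_+,L_+,P_+$ in the same way from $M+B$.
The chain rule gives $G(M)=L^\top PL$ and $G(M+B)=L_+^\top P_+L_+$.

The matrix $C$ lies in the set $\{C:0\preceq C\preceq(K^\top K)^{-1},\ \psi(C)\ge\eta\}$.
This set is compact by upper semicontinuity, and it contains only positive definite matrices.
Moreover $C\preceq C_+\preceq(1+\delta)C$.
The gradient of a differentiable concave function is continuous, and $\nabla\psi\succ0$.
Hence $P_+\succeq(1-\eta/2)P$ for all sufficiently small $\delta$, uniformly in $M$ and $B$.

Let $\Delta=L_+-L$.
Since $LK=L_+K=I$, we have $\Delta K=0$.
So $LM\Delta^\top=CK^\top\Delta^\top=0$, and likewise $L_+(M+B)\Delta^\top=0$.
It follows that $\Delta M\Delta^\top=-L_+B\Delta^\top$.
In the seminorm $\|X\|^2=\tr(PXBX^\top)$, the Cauchy--Schwarz inequality gives
\[
\|\Delta\|^2\le\delta\tr(P\Delta M\Delta^\top)=-\delta\tr(PL_+B\Delta^\top)\le\delta\,\|L_+\|\,\|\Delta\| .
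\]
Thus $\|L\|\le(1+\delta)\|L_+\|$, and
\[
\ip{G(M+B)}{B}\ge(1-\eta/2)\|L_+\|^2\ge\frac{1-\eta/2}{(1+\delta)^2}\ip{G(M)}{B}.
\]
The last factor is at least $1-\eta$ for small $\delta$.
\end{proof}

In the two remaining proofs, put $R=M_0$ and fix $c\ge1$ such that $M\preceq cR$ and $\tr M\le c$ for all $M\in\M$.

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
Normalize $\phi^*=1$.
Fix $0<\eta\le1/(20dc)$ and take $\delta$ from Definition~\ref{def:local}.
Choose $H\ge1$ with $8d\log(4cH)/H\le\eta$.

If $A_a\preceq2dM_a$, then $1\le h_a\le2d\,\phi(M_a)$ by \eqref{eq:euler}.
So, by Lemma~\ref{lem:recur}, there are arbitrarily large $a$ with $\phi(M_a)\ge1/(2d)$.
Take such an $a$, rescale the weights so that $W_a=1$, and let $b$ be the first index with $W_b\ge2$.
For $a\le n<b$ we have $w_n\le\omega_a\triangleq2\sup_{k\ge a}\beta_k$, and $\omega_a\to0$ as $a\to\infty$.
We take $a$ so large that $\omega_a\le\min\{\eta,4/H\}$.
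In particular $W_b\le3$.

The matrix $S_a$ may be arbitrarily ill conditioned, so we use a regularized determinant.
The regularization appears only in the analysis.
For $0<\lambda\le1$ let $\ell_n(\lambda)=\ell(S_n+\lambda R,A_n)$, which is nonincreasing in $\lambda$.
Since $\lambda R\preceq S_n+\lambda R\preceq4cR$ for $a\le n\le b$, telescoping \eqref{eq:det} gives
\begin{equation}\label{eq:budget}
\sum_{n=a}^{b-1}\log\bigl(1+w_n\ell_n(\lambda)\bigr)\le d\log(4c/\lambda).
\end{equation}
Put $\lambda_n=\eta w_n/H$.
Call a step $n\in[a,b)$ \emph{steep} if $h_n>H$, \emph{rough} if $w_n\ell_n(\lambda_n)>\delta/4$, and \emph{good} if it is neither.

\emph{Steep steps have total weight at most $\eta$.}
We have $\ip{G_n}{S_n}=\phi(S_n)\le3$ and $\ip{G_n}{R}\le h_n$.
For a steep step, therefore,
\[
h_n\le\ell_n(1/H)\,\ip{G_n}{S_n+R/H}\le\ell_n(1/H)\,(3+h_n/H)\le4\ell_n(1/H)\,h_n/H .
\]
So $\ell_n(1/H)\ge H/4$.
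Since $w_nH/4\le1$, the step contributes at least $w_nH/8$ to \eqref{eq:budget} at $\lambda=1/H$.
The claim follows from the choice of $H$.

\emph{Rough steps have total weight at most $\eta$ when $a$ is large.}
Consider the rough steps with $2^{-j-1}<w_n\le2^{-j}$.
Apply \eqref{eq:budget} with $\lambda=\eta2^{-j-1}/H\le\lambda_n$.
It shows that their total weight is at most
\[
2^{-j}\,\frac{d\log(2^{j+3}cH/\eta)}{\log(1+\delta/4)} .
\]
These bounds are summable in $j$, and only indices with $2^{-j}<2\omega_a$ occur.
Their sum is therefore at most $\eta$ for all large $a$.

\emph{Good steps make almost full progress.}
For a good step $n$, put $N=S_n+\lambda_nR$ and $B=w_nA_n\preceq(\delta/4)N$.
Then $N-B\succeq\frac34N$ and $2B\preceq\delta(N-B)$.
Also $\phi(N-B)\ge\frac34\phi(S_a)\ge3/(8d)\ge\eta\tr(N-B)$, because $\tr N\le4c$.
We may thus apply local stability to the pair $(N-B,2B)$.
Together with concavity it gives
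\[
\phi(N+B)-\phi(N)\ge\ip{G(N+B)}{B}\ge(1-\eta)\ip{G(N-B)}{B}\ge(1-\eta)\bigl(\phi(N)-\phi(N-B)\bigr).
\]
By \eqref{eq:euler}, $h_n\ge1$ and $\lambda_n\le\eta w_n$,
\[
\phi(N-B)\le\ip{G_n}{N-B}\le\phi(S_n)-(w_n-\lambda_n)h_n\le\phi(N)-(1-\eta)w_n .
\]
Hence $\phi(S_{n+1}+\lambda_nR)=\phi(N+B)\ge\phi(S_n)+(1-\eta)^2w_n$.

By Example~\ref{ex:disc}, we cannot remove the term $\lambda_nR$ by continuity.
We use a later good step $n'\in(n,b)$ instead.
Since $S_{n+1}\preceq S_{n'}$ and $h_{n'}\le H$,
\[
\phi(S_{n+1}+\lambda_nR)\le\ip{G_{n'}}{S_{n'}+\lambda_nR}\le\phi(S_{n'})+\eta w_n .
\]
We conclude that
\begin{equation}\label{eq:good}
\phi(S_{n'})\ge\phi(S_n)+(1-3\eta)w_n .
\end{equation}

\emph{Conclusion.}
Let $a\le n\le b$.
The good steps in $[a,n)$, apart from the last one, have total weight at least $W_n-1-3\eta$.
Sum \eqref{eq:good} over consecutive good steps and use the monotonicity of $\phi$.
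Since $W_n\le3$, this gives
\[
\phi(S_n)\ge\phi(S_a)+(1-3\eta)(W_n-1-3\eta)\ge\phi(S_a)+W_n-1-9\eta ,
\]
that is, $W_ne_n\le e_a+9\eta$.
So $e_n\le e_a+9\eta$ on $[a,b]$, and $e_b\le(e_a+9\eta)/2$.
Both $e_a$ and $9\eta$ are at most $1-1/(2d)$, so $\phi(M_b)\ge1/(2d)$.
The argument can therefore be repeated from $b$, indefinitely.
The upper limit of $e_n$ along the endpoints of these windows is at most $9\eta$, and $\limsup_ne_n\le18\eta$.
Finally, let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Let $v_0$ be the minimum of $\Psi$ on the compact set $\mathcal Y=\{Y:R/(2d)\preceq Y\preceq(c+1)R\}$.
Since $R\in\mathcal Y$, we have $v_0\le\Psi^*$.
If $A_n\preceq2dM_n$, then $Y=M_n+(R-A_n)/(2d)$ belongs to $\mathcal Y$.
By concavity and the choice of $A_n$,
\[
v_0\le\Psi(Y)\le\Psi(M_n)+\frac1{2d}\ip{\nabla\Psi(M_n)}{R-A_n}\le\Psi(M_n).
\]
By Lemma~\ref{lem:recur}, the iterates therefore visit the compact set $\mathcal K=\{M\in\M:M\succ0,\ \Psi(M)\ge v_0-1\}$ infinitely often.

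The rest is the usual Frank--Wolfe argument.
The gradient $\nabla\Psi$ is uniformly continuous on a neighborhood of $\mathcal K$.
Put $\gamma_n=\Psi^*-\Psi(M_n)$, so that $\ip{\nabla\Psi(M_n)}{A_n-M_n}\ge\gamma_n$ by concavity.
There are then numbers $\varepsilon_n\to0$ such that, for all large $n$,
\[
M_n\in\mathcal K\quad\Longrightarrow\quad\gamma_{n+1}\le(1-\alpha_n)\gamma_n+\alpha_n\varepsilon_n .
\]
Once $\varepsilon_n\le1\le\Psi^*-v_0+1$, this also gives $M_{n+1}\in\mathcal K$.
So the recursion holds for all large $n$, and $\sum_n\alpha_n=\infty$ yields $\gamma_n\to0$.
\end{proof}

\section{Conclusion}

We determined the worst-case loss of Wynn's algorithm.
For each fixed Kiefer exponent, and starts of size and determinant deficit $O(d)$, it is of order $d\log(n/d)$ observations.
The upper bound needs no assumption on the conditioning of the design space or on the rank of the optimum.
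It comes from one Lyapunov function, the loss minus a multiple of the log determinant.
The same determinant budget gives an unconditional complexity bound for Fedorov's line search under V-optimality, and convergence for all vanishing, nonsummable step lengths.

Three questions remain.
First, we have not shown that the factor $1-p$ is necessary as $p\to-\infty$, and our bounds do not cover the nondifferentiable limit of E-optimality.
Second, our lower bound is specific to the steps $1/(n+1)$, so the logarithm in Theorem~\ref{thm:line} may be removable.
Third, the lower bound uses an infinite design space with a singular optimum, and a smaller loss may hold when either feature is absent.

\end{document}
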